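# Short proofs of size generalization for combinatorial partitioning problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Size generalization* asks whether an algorithm's performance on a large instance can be predicted from a random subsample. Chatziafratis, Karmarkar, Li and Vitercik give four main guarantees of this kind, for center-based clustering, single linkage, the Goemans–Williamson algorithm and greedy max-cut. We prove the first three at full strength, each in a few paragraphs. The Goemans–Williamson bound follows by averaging the optimal solutions of the subsamples, with no duality. The single-linkage bound follows by cutting a walk around a spanning tree into blocks. Both clustering bounds improve slightly. The fourth guarantee is false as stated. We prove one of its two inequalities with a smaller error term, and construct bipartite graphs on which the other fails by an absolute constant.

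## 1 Introduction

Choosing among heuristics for clustering or max-cut usually means running all of them on large inputs. A cheaper option is to run them on random pieces of those inputs. Chatziafratis, Karmarkar, Li and Vitercik [CKLV24] formalized this practice by asking the following.

**Question 1 (Size generalization).** How large must a random subsample be to predict an algorithm's performance on the full instance?

Their main result answers Question 1 with one theorem for each of four kinds of algorithm. The proofs use a convergence theorem for Markov chains, an analysis of merge orders, semidefinite duality, and the fictitious cuts of Mathieu and Schudy [MS08]. We treat all four theorems and use no lemma from [CKLV24].

### 1.1 Our contributions

**Clustering algorithm selection.** For single linkage, the original proof follows the order of merges on the instance and on the sample. It turns a change of order into a distortion of min-max distances, and then bounds the probability of such a distortion. In Section 2 we inspect a single distance threshold, and only need the sample to meet each set in a short fixed list. This also removes the explicit $\log n$ factor from the original analysis.

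For center-based clustering, a classical coupling replaces the cited convergence theorem and the total variation calculations. One lemma handles the ground truth for both algorithms. It lowers the label complexity to $O((k+\log(1/\delta))/\epsilon^2)$.

**Max-cut algorithm selection.** For Goemans–Williamson (GW), the original proof establishes strong duality for the semidefinite program (SDP), then trims and corrects a dual solution. In Section 3 we replace these steps with one observation: the average of the subsamples' optimal solutions, once rescaled, is feasible for the full graph.

For Greedy, the full statement cannot be proved. A sample of $t$ vertices overestimates the expected cut density by at most $O(1/\sqrt t)$. However, it can underestimate the density by a constant, no matter how large $t$ is.

### 1.2 Additional related work

The sampler of Section 2.1 was introduced for $k$-means++ by Bachem et al. [BLHK16]. Its mixing rate and its relation to rejection sampling are known [Liu96, Mur04], and we claim no novelty for the coupling. Proving that a sample is connected because it meets every set in a cover is standard in the analysis of linkage methods (see, e.g., [CD10]). Our cover comes from the tree-doubling tour used for the metric traveling salesman problem.

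Barak et al. [BHHS11] studied subsampling of SDP relaxations under structural assumptions. Our averaging step is an instance of the familiar concavity of a concave program's value in its right-hand side. Bender and Krauthgamer [BK26] and Bei and Wu [BW26] recently used contraction inequalities to show that $O(\epsilon^{-2})$ vertices suffice to estimate the *optimal* cut density. The bound in [BW26] also covers vector-valued objectives, and on many dense graphs it is much stronger than Theorem 4. It is expressed through a Frobenius norm and does not give the inequality in that theorem.

Our positive result for Greedy is essentially due to [MS08], and our proof uses their martingale. The counterexample borrows from generalized Pólya urns, which can stall where their drift vanishes [HLS80, Pem91].

### 1.3 General notation

We write $x\approx_\epsilon y$ for $|x-y|\le\epsilon$, and $\Sigma_k$ for the permutations of $[k]=\{1,\dots,k\}$. The full instance has $n$ points or vertices. Error parameters lie in $(0,1)$.

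## 2 Size generalization for clustering algorithm selection

Let $\mathcal X\subset\mathbb R^d$ have an arbitrary ground-truth clustering $\mathcal G=(G_1,\dots,G_k)$. For a clustering $\mathcal C=(C_1,\dots,C_k)$ of $\mathcal X$ or of a sample, let $P_{ij}$ be the fraction of the clustered points that lie in $C_i\cap G_j$. The cost of $\mathcal C$ is its misclassification rate,
$$\mathrm{cost}_{\mathcal G}(\mathcal C)=1-\max_{\sigma\in\Sigma_k}\sum_j P_{\sigma(j)j}.$$

**Lemma 1.** *Fix a clustering $\mathcal C$ of $\mathcal X$. Let $\hat{\mathcal C}$ be its restriction to a uniform sample of $m\ge(2k+\ln(1/\delta))/\epsilon^2$ points, drawn with or without replacement. Then $\mathrm{cost}_{\mathcal G}(\hat{\mathcal C})\approx_\epsilon\mathrm{cost}_{\mathcal G}(\mathcal C)$ with probability at least $1-\delta$.*

*Proof.* The sample frequency $\hat P_{ij}$ has mean $P_{ij}$ and variance at most $P_{ij}/m$. Each sum in the definition of cost has $k$ terms. By Cauchy–Schwarz, the error is therefore at most $\sqrt k\,\|\hat P-P\|_F$, and its mean is at most $\sqrt{k/m}$.

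Replacing one sample point changes the error by at most $1/m$. By the bounded differences inequality [McD89], the error exceeds its mean by $u$ with probability at most $e^{-2mu^2}$. (The usual martingale proof applies without replacement too: swapping two possible values of a draw couples the completed samples so that they differ in at most one point.) Finally, $\sqrt{k/m}+\sqrt{\ln(1/\delta)/(2m)}\le\epsilon$. ∎

### 2.1 $k$-Means++ and $k$-Centers clustering

Fix a nonnegative function $f$. Given a set $Q$ of centers, assign each point the weight $\phi_Q(x)=f(\min_{c\in Q}d(x,c);\mathcal X)$. The algorithm $\mathsf{Seeding}$ picks its first center uniformly and each later center with probability proportional to the current weights. This covers $k$-means++ and the softmax version of Gonzalez's heuristic. As in [CKLV24], put
$$\zeta_{k,f}=\max_{Q\subset\mathcal X,\ 1\le |Q|\le k}\ \frac{n\max_x\phi_Q(x)}{\sum_y\phi_Q(y)},$$
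where the denominators are assumed positive.

The algorithm $\mathsf{ApxSeeding}$ uses $mk$ independent uniform points. For each center after the first, it reads $m$ fresh points and takes the first of them as its candidate $x$. Each subsequent point $y$ replaces $x$ if $z\,\phi_Q(x)<\phi_Q(y)$, where $z$ is a fresh uniform number in $(0,1)$. The final candidate becomes the center. As in the analysis in [CKLV24], the first center is uniform and independent of these proposals. One can take it to be the last sample point, which is otherwise unused.

**Theorem 2.** *Let $m\ge1+\zeta_{k,f}\ln(k/\epsilon)$. Let $S$ and $S'$ be the nearest-center partitions of $\mathcal X$ given by $\mathsf{Seeding}$ and $\mathsf{ApxSeeding}$. Then*
$$\mathbb E[\mathrm{cost}_{\mathcal G}(S')]\approx_\epsilon\mathbb E[\mathrm{cost}_{\mathcal G}(S)].$$
*Given $S'$, its cost can be estimated within $\epsilon'$, with probability $1-\delta$, from $\lceil(2k+\ln(1/\delta))/\epsilon'^2\rceil$ ground-truth queries.*

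*Proof.* Suppose both algorithms have so far chosen the same centers $Q$. Write $\phi=\phi_Q$, and let $\pi$ be the distribution proportional to $\phi$. The replacement step preserves $\pi$, because the probability flow from $x$ to $y\neq x$ is proportional to the symmetric quantity $\min\{\phi(x),\phi(y)\}$.

Start a second candidate from $\pi$ and update it with the same pairs $(y,z)$. Its final value has law $\pi$, so it can serve as the next center of $\mathsf{Seeding}$. Whenever $z\max\phi<\phi(y)$, both candidates move to $y$ and agree from then on. These events are independent across steps, and each has probability at least $1/\zeta_{k,f}$.

Summing over the rounds, the two algorithms choose different centers with probability at most $k\,e^{-(m-1)/\zeta_{k,f}}\le\epsilon$. Costs lie in $[0,1]$, which proves the first claim. The second is Lemma 1, applied to a fresh sample. ∎

### 2.2 Single-linkage clustering

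Let $H_r(\mathcal Y)$ be the graph joining points of $\mathcal Y$ at distance at most $r$. Single linkage merges clusters in increasing order of distance. Once all merges at distance at most $r$ are done, its clusters are connected in $H_r(\mathcal Y)$ and no edge joins two of them. Thus $\mathsf{SL}(\mathcal Y,k)$ returns the components of $H_r(\mathcal Y)$, for any $r$ at which there are exactly $k$.

The *min-max distance* between $x,y\in\mathcal X$ is the least $r$ for which they are connected in $H_r(\mathcal X)$. Let $d_B(S)$ be its maximum over $x,y\in S$. For $\mathcal C=(C_1,\dots,C_k)=\mathsf{SL}(\mathcal X,k)$ with $1<k<n$, the parameter $\zeta_{k,\mathrm{SL}}$ of [CKLV24] is defined by
$$\rho=\max_i d_B(C_i),\qquad \Delta=\min_{i\ne j}d_B(C_i\cup C_j),\qquad s=\Big\lceil\frac{\Delta-\rho}{\rho}\Big\rceil,\qquad \zeta_{k,\mathrm{SL}}=\frac ns.$$

**Theorem 3.** *Let $N=\max\{4\zeta_{k,\mathrm{SL}},\,2n/\min_i|C_i|\}$. Let $\mathcal X_m$ be a uniform sample, drawn with or without replacement, of size*
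$$m\ge\max\Big\{\frac{2k+\ln(2/\delta)}{\epsilon^2},\ N\ln\frac{2N}{\delta}\Big\}.$$
*With probability at least $1-\delta$, the clustering $\mathcal C'=\mathsf{SL}(\mathcal X_m,k)$ satisfies $\mathrm{cost}_{\mathcal G}(\mathcal C')\approx_\epsilon\mathrm{cost}_{\mathcal G}(\mathcal C)$. Computing $\mathcal C'$ and its cost takes $O(m^2)$ distance queries and $m$ ground-truth queries.*

This implies the bound $m=\tilde O\big((k/\epsilon^2+n/\min_i|C_i|+\zeta_{k,\mathrm{SL}})\log(k/\delta)\big)$ of [CKLV24].

*Proof.* The clusters are the components of some $H_r(\mathcal X)$, so $\rho\le r<\Delta$. Hence each cluster has a spanning tree with edges of length at most $\rho$. For $x\in C_i$ and $y\in C_j$ with $i\neq j$, we have $\Delta\le d_B(C_i\cup C_j)\le\max\{\rho,d(x,y)\}$. Therefore
$$d(x,y)\ge\Delta>s\rho.\tag{1}$$

Walk around each tree, using every edge twice. Cut the sequence of positions in each walk into blocks of length $b=\min\{\lceil s/2\rceil,\min_i|C_i|\}$, followed by a shorter remainder. Each walk has at least one block, and there are at most $2n/b\le N$ blocks in total. A block traverses at least $(b-1)/2$ distinct tree edges, so it contains at least $b/2\ge n/N$ distinct points. The sample thus meets every block, except with probability at most $Ne^{-m/N}\le\delta/2$.

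Suppose it does. Successive sampled positions on a walk are then at most $2b-1\le s$ steps apart, and hence at distance at most $s\rho$. So each $C_i\cap\mathcal X_m$ is nonempty and connected in $H_{s\rho}(\mathcal X_m)$. By (1), these $k$ sets are its components. Hence $\mathcal C'$ is the restriction of $\mathcal C$ to the sample. Lemma 1 with $\delta/2$ and a union bound finish the proof. The query counts are immediate. ∎

## 3 Max-cut

Let $G=(V,E,w)$ have nonnegative edge weights with sum $W$. A cut $z\in\{\pm1\}^V$ has weight $w_G(z)=\frac12\sum_{ij\in E}w_{ij}(1-z_iz_j)$ and density $w_G(z)/n^2$. The subgraph induced by $S\subseteq V$ is $G[S]$.

### 3.1 The Goemans–Williamson (GW) algorithm

Call a matrix *feasible* if it is positive semidefinite with unit diagonal. The value of the max-cut relaxation is $\mathrm{SDP}(G)=W/2+\Gamma(G)$, where
$$\Gamma(G)=\max_{X\text{ feasible}}\Lambda(X),\qquad \Lambda(X)=-\frac12\sum_{ij\in E}w_{ij}X_{ij}.$$

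**Size generalization for the SDP value.**

**Theorem 4.** *Let $S$ contain each vertex independently with probability $p=t/n$. Then*
$$0\le\frac{\mathbb E[\mathrm{SDP}(G[S])]}{t^2}-\frac{\mathrm{SDP}(G)}{n^2}\le\epsilon_{\mathrm{SDP}}:=\frac{n-t}{n^2t}\Big(\mathrm{SDP}(G)-\frac W2\Big).$$

*Proof.* Each edge survives with probability $p^2$. So the total-weight terms cancel, and the difference in question equals $(\mathbb E[\Gamma(G[S])]-p^2\Gamma(G))/t^2$. Restricting an optimal matrix for $G$ to $S$ shows that this is nonnegative.

For the upper bound, let $X^S$ be an optimal matrix for $G[S]$, padded with zeros to size $n\times n$. It is positive semidefinite, and its $i$-th diagonal entry is $\mathbf 1[i\in S]$. Hence $\mathbb E[X^S]/p$ is feasible for $G$, and
$$\mathbb E[\Gamma(G[S])]=\Lambda(\mathbb E[X^S])\le p\,\Gamma(G).$$
Finally, $(p-p^2)\Gamma(G)/t^2=\epsilon_{\mathrm{SDP}}$. ∎

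**Size generalization for GW.** Hyperplane rounding of an optimal matrix gives a cut $\mathsf{GW}(G)$ whose expected weight lies between $0.878\,\mathrm{SDP}(G)$ and $\mathrm{SDP}(G)$ [GW95]. Substituting the two bounds of Theorem 4 gives the GW guarantee of [CKLV24]. We make the expectation over the rounding explicit.

**Corollary 5.** *With $S$ as in Theorem 4,*
$$\frac{0.878}{t^2}\,\mathbb E[\mathrm{SDP}(G[S])]-0.878\,\epsilon_{\mathrm{SDP}}\ \le\ \frac{\mathbb E[w_G(\mathsf{GW}(G))]}{n^2}\ \le\ \frac{\mathbb E[\mathrm{SDP}(G[S])]}{t^2}.$$

### 3.2 The greedy algorithm

Now let $G$ be unweighted. Greedy visits the vertices in uniformly random order and places each one so as to cut as many edges to earlier vertices as possible. No tie-breaking rule is specified in [CKLV24]. Our results hold both when ties are settled by a fair coin and when they always go to $+1$.

Let $\gamma_t(G)$ be the expected weight of Greedy's cut on a uniformly random $t$-vertex induced subgraph, divided by $t^2$. The claim in [CKLV24, Section 3.2] is that
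$$|\gamma_n(G)-\gamma_t(G)|=O\Big(\epsilon+\frac{\log t}{\sqrt n}\Big)\quad\text{whenever } t\ge\epsilon^{-2}.\tag{2}$$
One direction holds, even without the second error term.

**Theorem 6.** *For every $G$ and $1\le t\le n$, we have $\gamma_t(G)-\gamma_n(G)\le O(1/\sqrt t)$.*

The other direction fails.

**Theorem 7.** *There are absolute constants $c>0$ and $T$ with the following property. For every $t\ge T$ and all sufficiently large $n$, some bipartite graph $G$ on $n$ vertices has $\gamma_n(G)-\gamma_t(G)\ge c$.*

Taking $\epsilon=t^{-1/2}$, with $t$ large and then $n\to\infty$, contradicts (2). The proof of (2) quotes a one-step estimate from [MS08] as an equality and then uses it in both directions. That equality cannot hold: on the empty graph it reads $0=4n^2/t^2$.

Appendix A proves both theorems in full. In the counterexample, part of the graph behaves like a Pólya urn with no drift, and can remain at a poor cut forever. A perturbation too small to be seen on $t$ vertices adds a drift, after which Greedy eventually cuts almost every edge.

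## 4 Conclusion

The guarantees for center-based clustering, single linkage and GW follow from a coupling, a tree walk and an average. For Greedy, a sample of fixed size gives only an approximate lower bound on the expected performance. This contrasts with the optimal cut density, which such a sample estimates from both sides [BK26, BW26]. It would be interesting to find natural graph classes on which the two-sided bound (2) holds.

## Appendix A: Omitted proofs from Section 3.2

### A.1 Proof of Theorem 6

Let $A$ be the adjacency matrix and $v_1,\dots,v_n$ the random order. Let $x_t\in\{0,\pm1\}^V$ be the partial cut after $t$ steps, and let $R_t$ be the set of unplaced vertices. The first $t$ steps are a run of Greedy on a uniform $t$-vertex sample. With $q_t=-\mathbb E[x_t^\top Ax_t]$, we therefore have
$$\gamma_t=\frac{|E|}{2n^2}+\frac{q_t}{4t(t+1)}+O(1/t),\qquad q_{t+1}-q_t=2\,\mathbb E|(Ax_t)(v_{t+1})|.\tag{3}$$
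The second identity is the greedy rule.

**The martingale of [MS08].** Include the next tie-breaking coin in the history at time $t$, and let $g_t(v)\in\{\pm1\}$ be the value $v$ would receive if it came next. For $t<n$, put
$$y_t=\frac{g_0+\dots+g_{t-1}}{n-t}\,\mathbf 1_{R_t},\qquad M_t=x_t-y_t.$$
For $t\le n-2$, set $u=(g_0+\dots+g_t)\mathbf 1_{R_t}/(n-t-1)$. Then
$$M_{t+1}=x_t-u+(g_t+u)(v_{t+1})\,\mathbf 1_{\{v_{t+1}\}}.$$
Averaging over $v_{t+1}\in R_t$ gives $M_t$, so $M$ is a martingale with $M_0=0$.

Since $|g_t+u|\le n/(n-t-1)$, each coordinate of $N_t=AM_t$ is a martingale whose $i$-th increment has size at most $2n/(n-i)$. Over $i\le t$, the squares of these bounds sum to at most $\sigma_t^2:=8nt/(n-t)$. In particular, $\mathbb E|N_t(v)|\le\sigma_t$ for each fixed $v$.

We claim that
$$\mathbb E\sum_{i\le t}|N_t(v_i)|\le4t\sigma_t.\tag{4}$$
If $t\ge n/2$, sum the preceding bound over all vertices. Otherwise, write
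$$N_t(v_i)=N_{i-1}(v_i)+(N_i-N_{i-1})(v_i)+(N_t-N_i)(v_i).$$
The first term has mean absolute value at most $2\sigma_t$, since $v_i$ is conditionally uniform on at least $n/2$ vertices. The second is a single increment, of size at most $\sigma_t$. Given the history at time $i$, the third has second moment at most $\sigma_t^2$. This proves (4).

**The recurrence.** We have $x_t^\top Ax_t=y_t^\top Ax_t+x_t^\top N_t$. The vector $y_t$ is supported on $R_t$, with entries of size at most $t/(n-t)$. So (3) and (4) give
$$q_t\le\frac t2(q_{t+1}-q_t)+4t\sigma_t,$$
and hence
$$\frac{q_t}{t(t+1)}\le\frac{q_{t+1}}{(t+1)(t+2)}+\frac{8\sigma_t}{t^2}.$$
The quantity $\sigma_j/j^2$ is $O(j^{-3/2})$ for $j\le n/2$ and $O(n^{-1}(n-j)^{-1/2})$ for larger $j$. Its sum over $t\le j<n$ is thus $O(t^{-1/2})$. Telescoping and applying (3) proves the theorem. ∎

### A.2 Proof of Theorem 7

**The graph.** For each part $b\in\{+,-\}$, take a segment $[0,1]$ of *followers* and a separate segment $[0,6]$ of *anchors*. Draw an infinite sequence of vertices independently and uniformly from these four segments, whose total length is $14$.

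Fix $\eta\in[0,1]$. Edges join only vertices in opposite parts. Two such vertices are adjacent if both are followers, if both are anchors, or if they are a follower at $x$ and an anchor at $a$ with
$$a<\eta+(2x-1)_+.$$
Run Greedy in order of arrival. Let $u_\eta(t)$ be the expected number of uncut edges among the first $t$ vertices, divided by $t^2$.

**Notation.** If a vertex in part $b$ receives the value $z$, call $bz$ its *spin*. An edge is cut exactly when its ends have equal spins. The *field* of a new vertex is the sum of the spins of its earlier neighbors. Whenever the field is nonzero, Greedy makes the spin equal to its sign.

At time $t$, we measure counts and fields in units of $t/14$. Let $e_t$ be the supremum, over intervals $I$ within a segment, of the absolute difference between the count in $I$ and the length of $I$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] says that the empirical distribution function of $t$ independent samples has uniform error above $\lambda$ with probability at most $2e^{-2t\lambda^2}$. Hence
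$$\Pr[e_t>\lambda]\le2e^{-t\lambda^2/392}.\tag{5}$$

Let $y_t^b$ be the total spin of the followers in part $b$, in these units, so that $|y_t^b|\le1+e_t$. Put $Y_t=y_t^++y_t^-$. Then $Y_t=\frac1t\sum_{i\le t}J_i$, where $J_i$ is $14$ times the spin of vertex $i$ if it is a follower, and $0$ otherwise. Given the history $\mathcal F_t$, the mean of $J_{t+1}$ is the sum, over the two parts, of the mean spin of a new follower in that part.

**Lemma 8.** *There are constants $c>0$ and $T$ such that $u_0(t)\ge3c$ for all $t\ge T$.*

*Proof.* Let $\eta=0$ and $T=14h$, and divide the segments into cells of length $1/h$. Let $B$ be the event that the first $T$ vertices occupy each cell once, in the following order:

1. the followers, alternating between parts and starting in part $-$;
2. the anchors with $a>1$, alternating between parts and starting in part $+$;
3. the remaining anchors.

The first follower and the first anchor face ties, and $B$ also requires that both receive $z=+1$. Then $\Pr[B]>0$.

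On $B$, all these followers have spin $-1$. The anchors in the second group have no follower neighbors, so they have spin $+1$. So do the anchors in the third group, each of which sees at least $5h$ positive and at most $h$ negative neighbors. Thus $Y_T=-2$ and $e_T\le28/T$.

Condition on $B$, and let $\tau$ be the first $t\ge T$ with $Y_t>-3/2$ or $e_t>1/100$. For $T\le t<\tau$, all anchors have spin $+1$ by induction, since a new anchor has field at least $(6-e_t)-(1+e_t)>0$. Also $-1-e_t\le y_t^b\le-0.49$.

A new follower at $x$ in part $-b$ then has field within $e_t$ of $y_t^b+(2x-1)_+$. Its spin is $+1$ if $2x-1>-y_t^b+e_t$, and $-1$ if $2x-1<-y_t^b-e_t$. Its mean spin is therefore $y_t^b+O(e_t)$. Consequently, for $T\le t<\tau$, the increment
$$Y_{t+1}-Y_t=\frac{J_{t+1}-Y_t}{t+1}$$
has size $O(1/t)$ and conditional mean $O(e_t/t)$.

Apply (5) to the vertices arriving after time $T$. This gives $\mathbb E[e_t\mid B]=O(t^{-1/2})$, uniformly in $T$. With a union bound, it also shows that the conditional probability that $e_t>1/100$ for some $t\ge T$ tends to $0$ as $T\to\infty$.

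So $Y_{t\wedge\tau}-Y_T$ is the sum of a drift with expected total variation $O(T^{-1/2})$ and a martingale with variance $O(1/T)$. By Markov's inequality and Doob's maximal inequality, it ever exceeds $1/2$ with probability $O(T^{-1/2})$. Fix $T$ large enough that $\Pr[\tau=\infty\mid B]\ge1/2$.

On $\{\tau=\infty\}$, at every time $t\ge T$, the followers with spin $+1$ have count at most $(2+2e_t+Y_t)/2\le0.26$. The followers with $x\ge3/4$ have count at least $0.48$, so those among them with spin $-1$ have count at least $0.22$. Each of these is adjacent to anchors of count at least $0.49$, all with spin $+1$. Hence at least $0.22\cdot0.49\,(t/14)^2\ge t^2/2000$ edges are uncut, and $u_0(t)\ge\Pr[B]/4000$. ∎

**Lemma 9.** *For every $\eta\in(0,1]$, we have $u_\eta(t)\to0$ as $t\to\infty$.*

*Proof.* We first show that the anchors eventually agree. Call an anchor *inner* if $a\ge2$. Inner anchors have no follower neighbors. Let $Z_t^b$ be the unscaled total spin of the anchors in part $b$. Let $K_t^b$ be the number of inner anchors in part $b$ minus the number of other anchors there. This is a random walk with drift $1/7$. While $Z^{-b}$ has sign $\sigma\ne0$, each increment of $\sigma Z^b$ is at least the corresponding increment of $K^b$.

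It follows that, almost surely, $Z^+$ and $Z^-$ do not keep opposite signs forever. They move by steps of size at most one, so $Z_t^+Z_t^-\ge0$ infinitely often.

From any such time, two inner anchors, one in each part, make both sums nonzero and of the same sign. (If a sum is zero, let the first of these anchors arrive in its part.) If neither walk $K^b$ afterwards falls below its current value, the signs never change again. Both walks have positive drift, so this whole scenario has conditional probability bounded below by a positive constant.

By Lévy's zero–one law, almost surely there is a sign $\sigma$ with $\sigma Z_t^\pm>0$ for all large $t$. Then $\sigma Z_t^b\ge t/7-o(t)$, whereas each part contains only $t/14+o(t)$ followers. So all but finitely many anchors have spin $\sigma$.

We treat sample paths with $\sigma=+1$. For $\sigma=-1$, negate all spins in what follows. By (5), $e_t\to0$ almost surely. Uniformly in $x$, a new follower at $x$ in part $-b$ therefore has field at least $y_t^b+\eta+2x-1-o(1)$. Its mean spin is at least
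$$\min\{y_t^b+\eta,\,1\}-o(1)\ \ge\ (1-\eta/2)\,y_t^b+\eta/2-o(1),$$
where we used $|y_t^b|\le1+o(1)$. Summing over the two parts gives
$$\mathbb E[J_{t+1}\mid\mathcal F_t]\ge(1-\eta/2)\,Y_t+\eta-o(1).$$

By the strong law for bounded martingale differences, $Y_t=\frac1t\sum_{i\le t}\mathbb E[J_i\mid\mathcal F_{i-1}]+o(1)$ almost surely. Hence $\ell=\liminf Y_t$ satisfies $\ell\ge(1-\eta/2)\ell+\eta$, that is, $\ell\ge2$.

The followers have total count $2+o(1)$, so all but $o(t)$ of the first $t$ vertices share one spin. Only $o(t^2)$ edges are then uncut, and bounded convergence finishes the proof. ∎

*Proof of Theorem 7.* Fix $t\ge T$ and put $\eta=c/t^2$. Use the same vertices and coins for the parameters $0$ and $\eta$. Each pair of vertices changes adjacency with probability at most $\eta$. So the two graphs agree on the first $t$ vertices with probability at least $1-c$, and Lemma 8 gives $u_\eta(t)\ge2c$. By Lemma 9, $u_\eta(n)\le c$ for all large $n$.

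Let $p_\eta$ be the probability that two vertices are adjacent. The expected cut density after $j$ steps is $\frac{p_\eta}{2}(1-1/j)-u_\eta(j)$. It is therefore larger at $j=n$ than at $j=t$ by at least $c$.

Let $G$ be the random bipartite graph on the first $n$ vertices. The vertices are exchangeable, so these two expected densities equal $\mathbb E[\gamma_n(G)]$ and $\mathbb E[\gamma_t(G)]$. Some realization of $G$ thus has $\gamma_n(G)-\gamma_t(G)\ge c$. ∎
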